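# Algorithmic Stability and the Limits of Data Processing

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning algorithm generalizes uniformly across all bounded losses exactly when it is algorithmically stable, and stability can be improved by perturbing the training examples or by post-processing the hypothesis. We determine how much stability these operations can guarantee when they are chosen independently of the data and must work for every learner. For agnostic binary classification with a countable class of finite VC dimension, there is a dichotomy. If the class is linearly separable with a positive margin in some Hilbert space, either operation makes every learner stable while preserving the $m^{-1/2}$ learning rate on $m$ examples. Otherwise, erasure is optimal. Any per-example noise that guarantees instability $\tau\ge 1/m$ forces an excess risk of order $1/\sqrt{\tau m}$, as if all but a fraction $\tau$ of the sample had been discarded. The best post-processing that raises risks by at most $\epsilon\le1/2$ guarantees an instability of exactly $1-2\epsilon$, at every sample size. We also give quantitative bounds in terms of kernel approximation and one-way communication complexity.

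## 1 Introduction

A safeguard against overfitting is most useful when it does not depend on the inner workings of the learner. Alabdulmohsin [1] provided a framework for such safeguards. He proved that a learner generalizes uniformly over all bounded losses if and only if its hypothesis is nearly independent of a single random training example, a property called *algorithmic stability*. Stability obeys a data processing inequality, so it can be improved by adding noise to the examples or by post-processing the hypothesis. In addition, every learner is stable on a small observation space, which supports dimensionality reduction.

These conclusions leave the price open, since a procedure that destroys the data is perfectly stable. A natural benchmark is *erasure*: keep each example, or the hypothesis, with a small probability, and discard it otherwise. One would expect well-designed noise, quantization or random projection to do much better.

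In this paper, we show that this expectation is correct precisely for classes that have a positive margin in some Hilbert space. Our setting is binary classification with a countable class of finite VC dimension. The processing is chosen before the data are seen, and its stability guarantee must hold for every learner. The main step is to extract a margin embedding from any processing that beats erasure.

Halfspaces in dimension $d$ illustrate the negative side. Among all ways of perturbing the examples separately that guarantee instability $\tau$, the optimal excess risk is $\Theta(\min\{1,\sqrt{d/(\tau m)}\})$, with universal constants. Hence, no choice of dropout, additive noise or random projection makes all learners stable and keeps the rate $\sqrt{d/m}$. At the instability $m^{-1/2}$ typical of the bounds in [1], the learning rate falls to $m^{-1/4}$.

We begin with the related literature and the necessary definitions. We then present the dichotomy, followed by its quantitative forms. Proofs that are only outlined in the text are given in full in the supplement.

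## 2 Related Work

Noise injection and post-processing were proposed as sources of stability in [1], and were discussed for mutual information in [4]. Those results are upper bounds. Every class of finite VC dimension also has a stable empirical risk minimization (ERM) rule [2, 3]. Our lower bounds therefore separate the stability that a particular learner can achieve from the stability that processing can impose on all learners. Learner-independent guarantees for a different notion, the sensitivity of an ensemble's output to perturbations of the data, are studied in [5].

The closest results concern non-interactive local differential privacy. Daniely and Feldman [6] bounded its sample complexity from below by margin complexity, for classes closed under negation. Edmonds, Nikolov and Ullman [7] and Edmonds, Nikolov and Pitassi [8] characterized agnostic learning in that model, up to logarithmic factors, by the approximate $\gamma_2$ norm. These lower bounds use bounded likelihood ratios. A stabilizing channel can have unbounded likelihood ratios and can publish raw examples, so it permits learning classes that are not learnable in that model. Our lower bounds cover all such channels. Alon, Bassily and Moran [9] showed that centrally private learners need public examples when the Littlestone dimension is infinite. Example 2 shows that our boundary is a different one.

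Several of our tools are borrowed. The label-flipped distributions and the use of differences of concepts follow [8], and the link between two-point bounds and linear estimators goes back to [10]. Lemma 1 uses Nash's fixed-point map [11]. Lemma 2 rests on a classical decomposition for sums of independent variables [12], and Lemma 3 on Shannon's random coding [13]. We also use rejection sampling [14], the random-hyperplane connection between margins and communication [15, 16], and the bias correction of [17]. The upper bound in Theorem 2 combines that correction with a factorization mechanism as in [7].

## 3 Preliminaries

Let $\mathcal X$ be countable, let $\mathcal Z=\mathcal X\times\{\pm1\}$, and let $\mathcal C\subseteq\{\pm1\}^{\mathcal X}$ be a countable concept class. Hypotheses, seeds and noisy examples may take values in arbitrary standard Borel spaces. The training set $S$ consists of $m$ i.i.d. draws from a distribution $P$. Its empirical distribution is $P_S$, and $Z_{trn}$ is a uniformly chosen member of $S$. We write $\|B\|_1$ for the total mass of $|B|$ when $B$ is a signed measure, and $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$.

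**Definition 1** (Instability [1]). *The instability of a learner $\mathcal L$ with output $H$ is*
$$\Delta_m(\mathcal L)=\sup_P\ \mathrm{TV}\big(\mathrm{Law}(Z_{trn},H),\ P\otimes \mathrm{Law}(H)\big).$$

This is $1-\mathbb S(\mathcal L)$ in the notation of [1]. We use three facts from that paper:

- **(F1)** For every loss $\ell(z;H)\in[0,1]$, the expected empirical and true risks differ by at most $\Delta_m(\mathcal L)$.
- **(F2)** Processing $H$ without further access to $S$ cannot increase $\Delta_m$.
- **(F3)** If $H$ takes at most $M$ values, then $\Delta_m(\mathcal L)\le\sqrt{\ln M/(2m)}$.

The risk of a classifier $f$ is $R_P(f)=P(f(x)\ne y)$, and its *excess risk* is $(R_P(f)-\inf_{h\in\mathcal C}R_P(h))_+$. In VC dimension $d$, ERM on $N$ examples has expected excess risk $O(\sqrt{d/(N+1)})$. This bound and the standard inequalities used below can be found in [18].

**Definition 2** (Margin and Kernel Approximation). *The class $\mathcal C$ has margin $\gamma$ if there are vectors $\phi_x,w_h$ of norm at most one in a Hilbert space with $h(x)\langle w_h,\phi_x\rangle\ge\gamma$ for all $h,x$. It is a margin class if this holds for some $\gamma>0$. It has a $(\Gamma,\beta)$-approximation if there are vectors with $\|\phi_x\|\le1$, $\|w_h\|\le\Gamma$ and $|h(x)-\langle w_h,\phi_x\rangle|\le\beta$ for all $h,x$.*

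An approximation with $\beta<1$ gives margin $(1-\beta)/\Gamma$. By adding coordinates, we may make the norm bounds equalities.

Both properties are *compact*: if they hold with fixed parameters for all finite sets of concepts and points, they hold for $\mathcal C$. Indeed, along an increasing sequence of finite sets, the Gram matrices have a pointwise convergent subsequence. Its limit is the Gram matrix of vectors in $\ell_2$.

## 4 Main Results

We first formalize the two kinds of data processing.

**Definition 3** (Pre-processor). *A pre-processor $K$ draws a seed $\omega$ independently of the data, and then independently replaces each $Z_i$ by $V_i\sim K^\omega_{Z_i}$. The learner receives $(\omega,V_1,\dots,V_m)$. We call $K$ seedless if $\omega$ is constant. Its instability $\Delta_m(K)$ is the supremum of $\Delta_m$ over all learners composed with $K$. We write $\mathcal E(\mathcal C;m,\tau)$ for the infimum of the worst-case expected excess risk, over all $K$ with $\Delta_m(K)\le\tau$ and all learners, proper or not.*

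By (F2), the supremum defining $\Delta_m(K)$ is attained by the lazy learner, which outputs everything it receives. Dropout and additive noise are seedless pre-processors, while a shared random projection uses a seed. We suppress $\omega$ from the notation and write $KP=\sum_zP(z)K_z$.

**Definition 4** (Post-processor). *A post-processor $W$ replaces $h\in\mathcal C$ by a random classifier $F\sim W_h$. It has distortion $\epsilon$ if $\Pr(F(x)\ne h(x))\le\epsilon$ for all $h,x$. Its instability $\Delta_m(W)$ is the supremum of $\Delta_m(W\circ\mathcal L)$ over all learners $\mathcal L$ with values in $\mathcal C$.*

Distortion $\epsilon$ is equivalent to $\mathbb E R_P(F)\le R_P(h)+\epsilon$ for all $P$ and $h$, as one sees by taking point masses. Both kinds of processor may depend on $\mathcal C$ and $m$.

**Example 1** (Erasure). *Keep each example with probability $\tau$, and replace it by a blank otherwise. This pre-processor has instability at most $\tau$. The number $N$ of surviving examples satisfies $\mathbb E[1/(N+1)]\le1/(\tau m)$, so ERM on them has expected excess risk $O(\sqrt{d/(\tau m)})$.*

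*Similarly, keep the hypothesis with probability $1-2\epsilon$, and otherwise output a uniformly random constant classifier. This post-processor has distortion $\epsilon$ and instability at most $1-2\epsilon$.*

Instability is an average over examples. Because it is controlled for all distributions, it yields bounds for individual examples through the following lemma.

**Lemma 1** (Equalization). *Let $I$ be finite, and let $g_i(\mu)$, $i\in I$, be continuous functions of a distribution $\mu$ on $I$. If $\sum_i\mu(i)g_i(\mu)\le\tau$ for every $\mu$, then some $\mu$ satisfies $g_i(\mu)\le\tau$ for all $i$.*

*Proof.* Put $e_i=(g_i(\mu)-\tau)_+$ and $e=\sum_ie_i$. By Brouwer's theorem, the map $\mu(i)\mapsto(\mu(i)+e_i)/(1+e)$ has a fixed point, at which $e_i=e\,\mu(i)$. If $e>0$, then $g_i(\mu)>\tau$ throughout the support of $\mu$, which contradicts the hypothesis. $\square$

The next two lemmas describe the structure of processors with small instability. In each case, there is a part that lives in a Hilbert space and a remainder of small mass.

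**Lemma 2** (Splitting). *Let $\Delta_m(K)\le\tau$, and let $\mathcal Z'\subseteq\mathcal Z$ be finite. There is a distribution $P^*$ on $\mathcal Z'$ such that, with $Q=KP^*$, every $z\in\mathcal Z'$ satisfies*
$$K_z=Q+a_zQ+B_z,\qquad |B_z|\le K_z+Q,\qquad \mathbb E_\omega\|B_z\|_1\le8\tau,\qquad \|a_z\|_{L_2(Q)}\le6\sqrt m .$$
*If $K$ is seedless, then $\|a_z\|_{L_2(Q)}\le6\tau\sqrt m$.*

*Proof outline.* The instability of the lazy learner is an average of $L_1$ norms of sums of centered likelihood ratios. Lemma 1 bounds all these norms at once. We then split each ratio into its moderate and large values. $\square$

Let $\lambda_N=\mathbb E\,\mathrm{TV}(P_S,P)$ when $P$ is uniform on $N$ points. This is the quantity that governs lazy learners in [1, Theorem 2].

**Lemma 3** (Domination). *Let $\Delta_m(W)\le\delta$, let $2\le N\le|\mathcal Z|$ be an integer, and let $\Lambda>0$. For every finite $\mathcal C'\subseteq\mathcal C$, there are a distribution $Q$ on classifiers and functions $0\le w_h\le\Lambda$, $h\in\mathcal C'$, such that*
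$$w_hQ\le W_h,\qquad \int w_h\,dQ\ge1-\frac{\delta}{\lambda_N}-\frac{2^N}{\Lambda}.$$

*Proof outline.* If the conclusion fails, a learner can transmit $N$ bits through $W$ with noticeable probability. It uses them to name the observations that are over-represented in its sample, which violates (F1). $\square$

We can now state the dichotomy.

**Theorem 1.** *Let $\mathcal C$ be a countable class of VC dimension $d<\infty$.*

*(i) Suppose that $\mathcal C$ has margin $\gamma>0$. For all large $m$, there is a seedless pre-processor with $\Delta_m(K)\le2m^{-\gamma^2/8}$ from whose output the empirical risks of all $h\in\mathcal C$ can be estimated with expected maximal error $o(m^{-1/2})$. For all $m$ and $0<\epsilon\le1/2$, there is a post-processor of distortion $\epsilon$ with $\Delta_m(W)=O\big(\gamma^{-1}\sqrt{\ln(1/\epsilon)/m}\big)$.*

*(ii) Suppose that $\mathcal C$ is not a margin class. For all $m\ge1$, $0<\tau\le1$ and $0\le\epsilon\le1/2$,*
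$$\frac1{640}\min\Big\{1,\frac1{\sqrt{\tau m}}\Big\}\le\mathcal E(\mathcal C;m,\tau)\le O\Big(\sqrt{\frac d{\tau m}}\Big),\qquad \min_{W\text{ of distortion }\epsilon}\Delta_m(W)=1-2\epsilon .$$

*Proof outline.* In (i), we describe an example or a hypothesis by the signs of a few random projections. For examples, a vanishing fraction of clean data removes the resulting bias. In (ii), a processor that beats erasure must carry useful information in its Hilbert space part, and that part supplies a margin embedding. $\square$

In case (i), minimizing the estimated empirical risks preserves the rate $m^{-1/2}$, and so does post-processing with $\epsilon=1/m$. Hence, for either kind of processing, vanishing instability is compatible with this rate if and only if $\mathcal C$ is a margin class.

## 5 Interpreting the Limits of Data Processing

We now refine Theorem 1 in three directions.

### 5.1 Noise and Kernel Approximation

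Every finite class has a margin, although it may be too small to help. The relevant quantity at a given sample size is
$$\kappa_n(\mathcal C)=\inf\Big\{\frac\Gamma n+\frac\beta{\sqrt n}\ :\ \mathcal C\text{ has a }(\Gamma,\beta)\text{-approximation}\Big\}.$$
For $n\ge1$, it lies between $1/n$ and $1/\sqrt n$. Let $\mathcal E_0$ denote $\mathcal E$ restricted to seedless pre-processors.

**Theorem 2.** *Let $|\mathcal C|\ge2$ and $n=\tau m\ge1$. Then*
$$\mathcal E_0(\mathcal C;m,\tau)\ge\frac{\kappa_n(\mathcal C)}{1250}.$$
*If, in addition, $\mathcal C$ is finite and $\tau\le m^{-1/2}$, then $\mathcal E_0(\mathcal C;m,\tau)=O\big(\sqrt{\ln|\mathcal C|}\ \kappa_n(\mathcal C)\big)$.*

*Proof outline.* A two-point bound and convex duality turn the functions $a_z$ of Lemma 2 into a feature map for $\mathcal C$. Conversely, noisy projections estimate the kernel part of an approximation, and a few clean examples estimate its residual. $\square$

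**Remark 1.** *In the range of the upper bound, and up to the factor $\sqrt{\ln|\mathcal C|}$, the best seedless noise is a mixture of erasure and a noisy kernel measurement.*

### 5.2 Noise and the Dimension of the Observation Space

The two bounds on $\mathcal E$ in Theorem 1 differ by a factor of order $\sqrt d$. The next theorem closes this gap for halfspaces.

**Theorem 3.** *Let $\mathcal X_1,\dots,\mathcal X_r\subseteq\mathcal X$ be disjoint. Suppose that the restriction of $\mathcal C$ to their union contains a product $\mathcal C_1\times\dots\times\mathcal C_r$, where no $\mathcal C_j\subseteq\{\pm1\}^{\mathcal X_j}$ is a margin class. Then, for all $m\ge1$ and $0<\tau\le1$,*
$$\mathcal E(\mathcal C;m,\tau)\ge\frac1{640}\min\Big\{1,\sqrt{\frac r{\tau m}}\Big\}.$$

*Proof outline.* Each block contains a perturbation of the labels that matters to the class but is nearly invisible in the Hilbert space part of $K$. We apply Assouad's method to these $r$ perturbations. $\square$

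**Corollary 1.** *For rational halfspaces on $\mathbb Q^d$, we have $\mathcal E(\mathcal C;m,\tau)=\Theta(\min\{1,\sqrt{d/(\tau m)}\})$, with universal constants.*

*Proof.* Let $\mathcal X_j$ consist of the positive integer points on the $j$th axis. The halfspaces $\mathrm{sign}(1-\sum_jx_j/\theta_j)$, with $\theta_j$ positive half-integers, induce a product of $d$ infinite threshold classes. A class of margin $\gamma$ can be learned online with at most $\gamma^{-2}$ mistakes [19], whereas binary search forces arbitrarily many mistakes on thresholds. Thus Theorem 3 applies with $r=d$. Example 1 gives the upper bound. $\square$

Online learnability does not remove the obstruction.

**Example 2.** *Let $\mathcal C$ consist of the lines in a disjoint union of projective planes, one for each prime order $q$. Two points determine a line, so $\mathcal C$ can be learned online with two mistakes. In the plane with $v=q^2+q+1$ points, subtract $(q+1)/v$ from every entry of the incidence matrix. The resulting matrix $U$ has the sign pattern of the class and spectral norm $\sqrt q$. A margin $\gamma$ would give*
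$$2\gamma q^2(q+1)=\gamma\sum_{h,x}|U_{hx}|\le\sum_{h,x}U_{hx}\langle w_h,\phi_x\rangle\le v\sqrt q$$
*for every $q$, which is impossible. Hence, case (ii) of Theorem 1 applies.*

### 5.3 Post-processing and the Size of the Hypothesis Space

Let $b_\epsilon(\mathcal C)$ be the least $b$ for which some post-processor of distortion $\epsilon$ has the form $F=\mathrm{dec}(\omega,\mathrm{enc}(\omega,h))$, where $\omega$ is an independent seed and $\mathrm{enc}$ outputs $b$ bits. This is the public-coin one-way communication complexity of evaluating $h(x)$.

**Theorem 4.** *Let $\mathcal X$ be finite, $m\ge2$ and $0<\epsilon\le1/12$. If $b=b_\epsilon(\mathcal C)\ge42+6\log_2\ln(1/\epsilon)$, then*
$$\frac1{80}\min\Big\{1,\sqrt{\frac bm}\Big\}\le\inf_{W\text{ of distortion }\epsilon}\Delta_m(W)\le\min\Big\{1,\sqrt{\frac bm}\Big\}.$$

*Proof outline.* The upper bound is (F3). For the lower bound, Lemma 3 and rejection sampling compress a post-processor of small instability $\delta$ to $O(m\delta^2+\log\ln(1/\epsilon))$ bits. $\square$

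**Remark 2.** *This is a converse to the finite hypothesis space bound of [1]. Under the stated conditions, no post-processor improves by more than a constant factor on randomized rounding to a small hypothesis space.*

## 6 Conclusions

For countable classes of finite VC dimension, data-independent processing can stabilize every learner at the usual learning rate exactly when the class has a margin. For the remaining classes, erasing examples is optimal in its dependence on $\tau$ and $m$, and erasing the hypothesis is exactly optimal. The lower bounds do not cover reductions fitted to the sample, such as principal component analysis, or guarantees that use the structure of a particular learner. We leave open the form of Theorem 2 for shared seeds, and a matching upper bound when $\tau>m^{-1/2}$.

## References

[1] I. Alabdulmohsin. Algorithmic stability and uniform generalization. *NIPS*, 2015.

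[2] I. Alabdulmohsin. Information theoretic guarantees for empirical risk minimization with applications to model selection and large-scale optimization. *ICML*, 2018.

[3] T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. *COLT*, 2020.

[4] A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NIPS*, 2017.

[5] R. F. Barber and R. J. Samworth. Algorithmic stability via ensembling. arXiv:2609.10428, 2026.

[6] A. Daniely and V. Feldman. Locally private learning without interaction requires separation. *NeurIPS*, 2019.

[7] A. Edmonds, A. Nikolov and J. Ullman. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.

[8] A. Edmonds, A. Nikolov and T. Pitassi. Learning versus refutation in noninteractive local differential privacy. arXiv:2210.15439, 2022.

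[9] N. Alon, R. Bassily and S. Moran. Limits of private learning with access to public data. *NeurIPS*, 2019.

[10] D. Donoho and R. Liu. Geometrizing rates of convergence, II and III. *Annals of Statistics*, 1991.

[11] J. Nash. Non-cooperative games. *Annals of Mathematics*, 1951.

[12] W. Johnson and G. Schechtman. Sums of independent random variables in rearrangement invariant function spaces. *Annals of Probability*, 1989.

[13] C. Shannon. Certain results in coding theory for noisy channels. *Information and Control*, 1957.

[14] R. Jain, J. Radhakrishnan and P. Sen. A direct sum theorem in communication complexity via message compression. *ICALP*, 2003.

[15] I. Kremer, N. Nisan and D. Ron. On randomized one-round communication complexity. *Computational Complexity*, 1999.

[16] N. Linial and A. Shraibman. Learning complexity vs communication complexity. *Combinatorics, Probability and Computing*, 2009.

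[17] J. Robins, A. Rotnitzky and L. Zhao. Estimation of regression coefficients when some regressors are not always observed. *JASA*, 1994.

[18] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[19] A. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

[20] D. Berend and A. Kontorovich. A sharp estimate of the binomial mean absolute deviation with applications. *Statistics & Probability Letters*, 2013.

---

# Supplementary Material

## 1 Proof of Lemma 2

For a distribution $P$ on $\mathcal Z'$ and a fixed seed, put $Q=KP$ and
$$g_z=\mathrm{TV}\Big(\frac1m\sum_{i=1}^mQ^{i-1}\otimes K_z\otimes Q^{m-i},\ Q^m\Big).$$
Under $P$, the total variation distance in Definition 1 for the lazy learner equals $\sum_zP(z)\,\mathbb E_\omega g_z$, so this sum is at most $\tau$. Each $\mathbb E_\omega g_z$ is Lipschitz in $P$. By Lemma 1, there is $P^*$ for which $\mathbb E_\omega g_z\le\tau$ for all $z\in\mathcal Z'$.

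Fix this distribution, a seed and a point $z$, and write $g=g_z$. If $g=0$, then $K_z=Q$ and we take $a_z=0$, $B_z=0$. Otherwise, write $K_z=kQ+K^\perp$, where $K^\perp$ is singular to $Q$ and has mass $\sigma$. For independent $V_i\sim Q$,
$$2g=\mathbb E\Big|\frac1m\sum_ik(V_i)-1\Big|+\sigma .$$
The expectation is at least $\sigma$, so $\sigma\le g$. The function $\xi=k-1+\sigma$ has mean zero, and the variables $\xi_i=\xi(V_i)$ satisfy $\mathbb E|\sum_i\xi_i|\le2gm$.

Let $T=(\sum_i\xi_i^2)^{1/2}$ and $L=6gm$. Symmetrization and Khintchine's inequality give
$$\mathbb ET\le2\sqrt2\ \mathbb E\Big|\sum_i\xi_i\Big|\le L .$$
We have $T\le|\xi_1|+T'$, where $T'=(\sum_{i\ge2}\xi_i^2)^{1/2}$ is independent of $\xi_1$ and has mean at most $L$. Applying Jensen's inequality to $T'$, with $0/0=0$, we obtain
$$L\ge\mathbb ET=m\,\mathbb E\frac{\xi_1^2}{T}\ge m\int\frac{\xi^2}{|\xi|+L}\,dQ .$$
The last integral is therefore at most $6g$. Define
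$$a_z=\frac{L\xi}{|\xi|+L},\qquad B_z=(\xi-a_z)Q-\sigma Q+K^\perp .$$
Then $K_z=Q+a_zQ+B_z$. Since $a_z^2\le L\xi^2/(|\xi|+L)$ and $|\xi-a_z|=\xi^2/(|\xi|+L)$,
$$\|a_z\|_{L_2(Q)}\le6g\sqrt m,\qquad\|B_z\|_1\le6g+2\sigma\le8g .$$
Moreover, $|\xi-a_z|\le|\xi|\le k+1-\sigma$ gives $|B_z|\le K_z+Q$.

The lemma follows because $g\le1$ and $\mathbb E_\omega g\le\tau$, with $g\le\tau$ in the seedless case. On standard Borel spaces, the densities can be chosen jointly measurable in the seed. $\square$

## 2 Proof of Lemma 3

Fix a distribution $\mu$ on $\mathcal C'$, and put $Q=\sum_h\mu(h)W_h$. For $h$ in the support of $\mu$, let $E_h=\{dW_h/dQ>\Lambda\}$, so that $Q(E_h)\le1/\Lambda$. Put $p=\sum_h\mu(h)W_h(E_h)$.

Let $P$ be uniform on $N$ observations. For each subset $T$ of these observations, draw a codeword $h_T\sim\mu$ independently. Consider the permutation-invariant learner that outputs $h_{T(S)}$, where
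$$T(S)=\{z:P_S(z)>1/N\}.$$
Say that a classifier $F$ *decodes to* $T$ if $T$ is the only set with $F\in E_{h_T}$. In that case, let $\ell(z;F)=\mathbb I\{z\in T\}$. If $F$ decodes to no set, let $\ell(z;F)=0$.

Fix $S$, and average over the codewords and over $F\sim W_{h_{T(S)}}$. Then $F$ has law $Q$ and is independent of all the other codewords. It therefore decodes to $T(S)$ with probability at least $p-(2^N-1)/\Lambda$. By symmetry, it decodes to each other set with a common probability, which is at most $1/\Lambda$.

When $F$ decodes to $T$, the empirical loss minus the true loss is $G(T)=P_S(T)-P(T)$. Pairing complementary sets shows that $\sum_TG(T)=0$, and we have $G(T(S))=\mathrm{TV}(P_S,P)$. The averaged difference is thus at least
$$(p-2^N/\Lambda)\,\mathrm{TV}(P_S,P).$$
Now average over $S$, and apply (F1) to each fixed choice of codewords. This gives
$$p\le\alpha:=\delta/\lambda_N+2^N/\Lambda .$$

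Finally, $g_h(\mu)=\|(W_h-\Lambda Q)_+\|_1$ is continuous in $\mu$, and it is at most $W_h(E_h)$ on the support of $\mu$. Lemma 1 provides $\mu$ with $g_h(\mu)\le\alpha$ for all $h\in\mathcal C'$. Define $w_h$ by $w_hQ=\min\{W_h,\Lambda Q\}$. This measure has mass $1-g_h(\mu)$. $\square$

## 3 Auxiliary Lemmas

**Lemma 4.** *If $Q_\pm=Q_0\pm D$ are probability measures and $\chi=\int(dD/dQ_0)^2dQ_0$, then $\mathrm{TV}(Q_+^m,Q_-^m)\le\sqrt{2m\chi}$.*

*Proof.* The Hellinger affinity is $\int\sqrt{1-(dD/dQ_0)^2}\,dQ_0\ge1-\chi$. Affinities multiply over products, so $\mathrm{TV}^2\le1-(1-\chi)^{2m}\le2m\chi$. $\square$

**Lemma 5.** *Let $\mathcal X'$ be finite, and let $\psi_x$, $x\in\mathcal X'$, be Hilbert space vectors of norm at most $s_1>0$. Let $s_2>0$, and suppose that*
$$\langle u,h-h'\rangle\le s_2\Big\|\sum_xu(x)\psi_x\Big\|+\beta\|u\|_1$$
*for all $u\in\mathbb R^{\mathcal X'}$ and $h,h'\in\mathcal C$. Then $\mathcal C$ has a $(1+s_1s_2,\beta)$-approximation on $\mathcal X'$.*

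*Proof.* The right-hand side is the support function of the compact convex set of functions $x\mapsto\langle w,\psi_x\rangle+e(x)$ with $\|w\|\le s_2$ and $\|e\|_\infty\le\beta$. This set therefore contains every $h-h'$. Fix $h'$, let $\tilde w_h$ be the vector representing $h-h'$, and put $s=s_1s_2$. The required vectors are
$$\phi_x=\frac{(\sqrt s\,\psi_x/s_1,\ h'(x))}{\sqrt{1+s}},\qquad w_h=\sqrt{1+s}\ (\sqrt s\,\tilde w_h/s_2,\ 1).\qquad\square$$

**Lemma 6.** *Let a seedless $K$ output an arbitrary flagged message with probability $\rho$, and an unflagged draw from $K'_z$ otherwise. If $\sum_zP(z)\chi^2(K'_z\|K'P)\le c$ for all $P$, then*
$$\Delta_m(K)\le\rho+\tfrac12\sqrt{c/m}.$$
*Suppose that $K'$ outputs $(G,s)$, with $G$ independent of $z$. One may take $c=2^b$ if $s$ consists of $b$ bits. One may take $c=\theta^2$ if $s$ is a sign whose mean given $(G,z)$ is $\pm\theta$.*

*Proof.* With $k_z=dK_z/d(KP)$, the quantity to be bounded is
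$$\frac12\sum_zP(z)\,\mathbb E\Big|\frac1m\sum_i(k_z(V_i)-1)\Big| .$$
Flagged terms contribute at most $\rho$, by the triangle inequality. Each unflagged term has mean zero and variance at most $\chi^2(K'_z\|K'P)$. The Cauchy–Schwarz inequality gives the first claim.

For the other claims, condition on $G$. In the first case,
$$\sum_s\sum_z\frac{P(z)K'_z(s)^2}{K'P(s)}\le2^b .$$
In the second case, let $\mu=\mathbb E[s\mid G]$. The average divergence is $(\theta^2-\mu^2)/(1-\mu^2)\le\theta^2$ if $|\mu|<1$, and it is zero otherwise. $\square$

## 4 Proof of Theorem 1

**Part (i).** Take unit vectors $\phi_x,w_h\in\ell_2$ with margin $\gamma$. For a sequence $G$ of independent standard Gaussians, the series $\langle G,\phi_x\rangle$ and $\langle G,w_h\rangle$ converge almost surely. The product of their signs equals $h(x)$ with probability
$$\frac12+\frac1\pi\arcsin\big(h(x)\langle w_h,\phi_x\rangle\big)\ge\frac12+\frac\gamma\pi .$$
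For odd $b$, Hoeffding's inequality shows that the majority of $b$ independent such products errs with probability at most $\eta=\exp(-2b\gamma^2/\pi^2)$.

*Post-processing.* Draw $G_1,\dots,G_b$, and let $F(x)$ be this majority. Given the $G_j$, the classifier depends on $h$ through $b$ bits. Hence, (F2) and (F3) give $\Delta_m(W)\le\sqrt{b\ln2/(2m)}$. It remains to take the least odd $b$ with $\eta\le\epsilon$.

*Pre-processing.* Let $b$ be the largest odd integer with $2^b\le\sqrt m$, and let $\rho=m^{-\gamma^2/8}$. Since $\pi^2\ln2<7$, we have $\eta=O(m^{-\gamma^2/7})$.

For each example $(x,y)$, output fresh sequences $G_1,\dots,G_b$ and the bits $y\,\mathrm{sign}\langle G_j,\phi_x\rangle$. Independently, with probability $\rho$, also reveal $(x,y)$. Lemma 6 gives
$$\Delta_m(K)\le\rho+\tfrac12m^{-1/4}\le2\rho .$$

Let $I_i$ indicate that example $i$ is revealed. From the $i$th output, the majority rule computes a sign $D_i(h)$ that differs from $y_ih(x_i)$ with probability at most $\eta$. The learner can therefore compute
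$$T(h)=\frac1m\sum_i\Big[D_i(h)+\frac{I_i}\rho\big(y_ih(x_i)-D_i(h)\big)\Big].$$
Enumerate $\mathcal C$, and let $\bar h$ be the first concept that agrees with $h$ on the revealed points. We estimate $c_S(h)=\frac1m\sum_iy_ih(x_i)$ by $T(\bar h)$. This suffices, because the empirical risk is $(1-c_S(h))/2$.

Condition on $S$. Let $\mathcal C_S$ contain the first concept with each labeling of $x_1,\dots,x_m$. Every $\bar h$ belongs to $\mathcal C_S$, and Sauer's lemma gives $L:=\ln(2|\mathcal C_S|)=O(1+d\ln m)$. For a fixed $h$,
$$T(h)-c_S(h)=\frac1m\sum_i(1-I_i/\rho)\big(D_i(h)-y_ih(x_i)\big).$$
The summands are independent and centered. They are bounded by $2/\rho$ and have variance at most $4\eta/\rho$. Bernstein's maximal inequality yields
$$\mathbb E\max_{h\in\mathcal C_S}|T(h)-c_S(h)|=O\Big(\sqrt{\frac{\eta L}{\rho m}}+\frac L{\rho m}\Big).$$

Two concepts that differ at $j$ sample positions agree on all revealed points with probability at most $e^{-\rho j}$. A union bound over pairs in $\mathcal C_S$ gives
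$$\mathbb E\sup_{h\in\mathcal C}|c_S(h)-c_S(\bar h)|=O\Big(\frac L{\rho m}\Big).$$
Both bounds are $o(m^{-1/2})$, uniformly in $S$, because $\eta/\rho=O(m^{-\gamma^2/56})$ and $\rho\ge m^{-1/8}$.

**Part (ii).** The upper bounds come from Example 1. The lower bound on $\mathcal E$ is Theorem 3 with $r=1$, whose proof below does not use Theorem 1.

Suppose that $W$ has distortion $\epsilon$ and that $\delta=\Delta_m(W)<1-2\epsilon$. The domain is infinite, since every class on a finite domain has a margin. A sample occupies at most $m$ points, so $\lambda_N\ge1-m/N$. We can thus choose $N$, and then $\Lambda$, such that
$$\alpha=\delta/\lambda_N+2^N/\Lambda<1-2\epsilon .$$
Apply Lemma 3 to a finite subclass. In $L_2(Q)$, the functions $\phi_x(F)=F(x)$ have norm one, and $\|w_h\|\le\sqrt\Lambda$. Moreover,
$$h(x)\langle w_h,\phi_x\rangle\ge\int h(x)F(x)\,dW_h(F)-\alpha\ge1-2\epsilon-\alpha .$$
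Every finite subclass therefore has margin $(1-2\epsilon-\alpha)/\sqrt\Lambda$. By compactness, so does $\mathcal C$, which is a contradiction. $\square$

**Remark 3.** *This obstruction persists for accurate learners. In Lemma 3, take the $N$ observations to be of the form $\mathcal X'\times\{\pm1\}$, so that every concept has risk $1/2$. Let the learner revert to ERM whenever the empirical risk of its codeword exceeds the minimum by more than $C\sqrt{(d+\ln m)/m}$. For a suitable universal $C$, the VC inequality shows that this happens with probability at most $1/m$ under $P$. Thus the instability is at least $1-2\epsilon-2/m$ even if $W$ is only required to stabilize such approximate ERM rules.*

## 5 Proof of Theorem 2

We first introduce notation that is shared with the next proof. Apply Lemma 2 to $\mathcal X'\times\{\pm1\}$, where $\mathcal X'$ is finite. Put $\psi_x=(a_{x,1}-a_{x,-1})/2$. For $u\in\mathbb R^{\mathcal X'}$, define
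$$A_u=\sum_xu(x)\psi_x,\qquad B_u=\frac12\sum_xu(x)(B_{x,1}-B_{x,-1}).$$
Then
$$D_u:=\frac12\sum_xu(x)(K_{x,1}-K_{x,-1})=A_uQ+B_u,\qquad\mathbb E_\omega\|B_u\|_1\le8\tau\|u\|_1.\tag{1}$$

**Lower bound.** Let $K$ be seedless with $\Delta_m(K)\le\tau$. Suppose that some learner has expected excess risk at most $\eta>0$ under every distribution. Take $u\ne0$ with
$$\|A_u\|\le\frac1{12\sqrt m},\qquad t:=\|u\|_1\le\frac1{32\sqrt n}.\tag{2}$$
Let $P^*_{\mathcal X}$ be the marginal of $P^*$ on $\mathcal X'$, and define
$$\pi=\frac12\Big(P^*_{\mathcal X}+\frac{|u|}t\Big),\qquad P_\pm(x,y)=\frac{\pi(x)\pm y\,u(x)}2 .$$
These are distributions because $t\le1/2$. We have $KP_\pm=Q_0\pm D_u$, where
$$Q_0\ge\frac Q4+\frac{\bar K}2,\qquad\bar K=\sum_{x,y}\frac{|u(x)|}{2t}K_{x,y}.$$
By Lemma 2, $|B_u|\le t(\bar K+Q)\le4tQ_0$. Together with (1) and (2), this gives
$$\int\Big(\frac{dD_u}{dQ_0}\Big)^2dQ_0\le8\|A_u\|^2+8t\|B_u\|_1\le8\|A_u\|^2+64\tau t^2\le\frac1{8m}.$$
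By Lemma 4, the laws of the learner's input under $P_+$ and $P_-$ are within total variation $1/2$.

Since $R_{P_\pm}(f)=(1\mp\langle u,f\rangle)/2$, the two excess risks of any classifier sum to at least $\langle u,h-h'\rangle/2$, for all $h,h'\in\mathcal C$. Both are nonnegative. Integrating against the common part of the two laws gives $2\eta\ge\langle u,h-h'\rangle/4$.

Rescaling an arbitrary $u$ to satisfy (2), we conclude that
$$\langle u,h-h'\rangle\le96\eta\sqrt m\,\|A_u\|+256\eta\sqrt n\,\|u\|_1\qquad\text{for all }u.\tag{3}$$
We have $\|\psi_x\|\le6\tau\sqrt m$. By Lemma 5 and compactness, $\mathcal C$ has a $(1+576\eta n,\ 256\eta\sqrt n)$-approximation. Hence, $\kappa_n(\mathcal C)\le832\eta+1/n$.

Finally, let $u$ in (3) be the signed indicator of a point where two concepts differ. This gives $2\le832\eta n$, so $1/n\le416\eta$ and $\kappa_n(\mathcal C)\le1250\eta$.

**Upper bound.** Take a $(\Gamma,\beta)$-approximation with unit vectors $\phi_x\in\ell_2$, and write $e_h(x)=h(x)-\langle w_h,\phi_x\rangle$. Put $\rho=\tau/2$ and $\theta=\tau\sqrt m\le1$.

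With probability $\rho$, reveal $(x,y)$. Otherwise, output a fresh Gaussian sequence $G$ and a sign $s$ with conditional mean $\theta y\,\mathrm{sign}\langle G,\phi_x\rangle$. By Lemma 6, $\Delta_m(K)\le\tau$. Define
$$T_h(V)=\begin{cases}y\,e_h(x)/\rho&\text{if the example is revealed},\\[4pt] \sqrt{\pi/2}\ s\,\langle G,w_h\rangle/((1-\rho)\theta)&\text{otherwise}.\end{cases}$$
The identity $\mathbb E[\mathrm{sign}\langle G,\phi_x\rangle\langle G,w_h\rangle]=\sqrt{2/\pi}\,\langle w_h,\phi_x\rangle$ shows that $\mathbb ET_h(V)=1-2R_P(h)$.

The learner maximizes $\sum_iT_h(V_i)$ over $\mathcal C$. By symmetrization, its expected excess risk is at most
$$\frac2m\,\mathbb E\max_h\Big|\sum_i\sigma_iT_h(V_i)\Big|,$$
where the $\sigma_i$ are independent uniform signs. Condition on the positions and values of the $N$ revealed examples. Their part of the sum is sub-Gaussian with variance proxy $N\beta^2/\rho^2$. For the other examples, the sequences $\sigma_is_iG_i$ are independent standard Gaussians, so their part is Gaussian with variance at most $2\pi m\Gamma^2/\theta^2$.

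The sub-Gaussian maximal inequality and $\mathbb EN=\rho m$ bound the expected excess risk by
$$O\Big(\sqrt{\ln|\mathcal C|}\ \Big(\frac\beta{\sqrt n}+\frac\Gamma n\Big)\Big).\qquad\square$$

## 6 Proof of Theorem 3

Let $\Delta_m(K)\le\tau$, where $K$ may have a seed. No $\mathcal C_j$ is a margin class. By compactness, there are finite sets $\mathcal X_j'\subseteq\mathcal X_j$ on which $\mathcal C_j$ has no $(1+6\sqrt m/\tau,\ 1/2)$-approximation.

Use the notation of (1) with $\mathcal X'=\bigcup_j\mathcal X'_j$. Regard $\psi_x$ as a square-integrable function of $(\omega,V)$, where $V\sim Q$ given $\omega$. Its norm is at most $6\sqrt m$. By Lemma 5, there are $u_j$ supported on $\mathcal X'_j$ and $h_j,h'_j\in\mathcal C_j$ such that
$$\langle u_j,h_j-h_j'\rangle>\|A_{u_j}\|/\tau+\|u_j\|_1/2 .$$
Normalize so that $\|u_j\|_1=1$. The left-hand side is at most $2$, so $\|A_{u_j}\|\le2\tau$. Using (1), we obtain
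$$\langle u_j,h_j-h'_j\rangle\ge\tfrac12,\qquad\mathbb E_\omega\|D_{u_j}\|_1\le10\tau.\tag{4}$$

Put $t=\frac1{40}\min\{1,\sqrt{r/(\tau m)}\}$. For $\sigma\in\{\pm1\}^r$, define
$$P_\sigma(x,y)=\frac1{2r}\sum_j\big(|u_j(x)|+t\sigma_j\,y\,u_j(x)\big).$$
For two sign vectors that differ only at $j$, and a fixed seed, the output laws are $Q_0\pm D$ with $D=(t/r)D_{u_j}$ and $|D|\le tQ_0$. The quantity $\chi$ of Lemma 4 is thus at most $t^2\|D_{u_j}\|_1/r$. By Lemma 4, Jensen's inequality and (4), the two laws of $(\omega,V_1,\dots,V_m)$ are within total variation
$$t\sqrt{20\tau m/r}\le1/8 .$$

Let $\sigma$ be uniform, and let $f$ be the output of any learner. Since $|\langle u_j,f\rangle|\le1$, it follows that $\mathbb E[\sigma_j\langle u_j,f\rangle]\le1/8$.

Choose $h^\sigma\in\mathcal C$ whose restriction to $\mathcal X_j$ is $h_j$ when $\sigma_j=1$ and $h'_j$ otherwise. By (4), $\mathbb E[\sigma_j\langle u_j,h^\sigma\rangle]\ge1/4$. Therefore,
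$$\mathbb E\big[R_{P_\sigma}(f)-R_{P_\sigma}(h^\sigma)\big]=\frac t{2r}\sum_j\mathbb E\big[\sigma_j\langle u_j,h^\sigma-f\rangle\big]\ge\frac t{16}.$$
Some $P_\sigma$ attains at least this average, which proves the theorem. $\square$

## 7 Proof of Theorem 4

The upper bound follows from (F2) and (F3), after conditioning on the seed.

For the lower bound, let $W$ have distortion $\epsilon$ and instability $\delta$. We may assume that $\delta\le1/32$, since otherwise there is nothing to prove. Put
$$N=\max\{2,\lceil1024\,\delta^2m\rceil\}\le m,\qquad b'=N+4+\lceil\log_2\ln(1/\epsilon)\rceil .$$
We claim that $b\le3b'$. If $N>|\mathcal Z|$, this follows from $b\le|\mathcal X|$, so assume that $N\le|\mathcal Z|$.

For $m\ge2$ and $1/m\le p\le1-1/m$, a binomial variable with parameters $(m,p)$ has mean absolute deviation at least $\sqrt{mp(1-p)/2}$ [20]. Taking $p=1/N$ gives
$$\lambda_N\ge\sqrt{\frac{N-1}{8m}}\ge\frac14\sqrt{\frac Nm}\ge8\delta .$$
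Lemma 3, with $\mathcal C'=\mathcal C$ and $\Lambda=2^{N+3}$, now provides $Q$ and functions $w_h$ with $\int w_h\,dQ\ge3/4$.

Let the seed contain $2^{b'}$ independent classifiers $F_i\sim Q$ and independent uniform variables $U_i\in[0,1]$. The encoder sends the first index with $U_i\le w_h(F_i)/\Lambda$, or the index $1$ if there is none. The decoder outputs the classifier with that index.

Since $2^{b'}\ge2\Lambda\ln(1/\epsilon)$, the probability that no index is accepted is at most $\epsilon^{3/2}\le\epsilon/3$. Given acceptance, the output has law
$$\frac{w_hQ}{\int w_h\,dQ}\le\frac43W_h .$$
The scheme thus has distortion $2\epsilon$. The majority of three independent copies has distortion $3(2\epsilon)^2\le\epsilon$, which proves the claim.

It follows that
$$b\le3072\,\delta^2m+21+3\log_2\ln(1/\epsilon)\le3072\,\delta^2m+b/2 .$$
Hence, $\delta\ge\sqrt{b/(6144\,m)}\ge\frac1{80}\sqrt{b/m}$. $\square$
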